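# Sharp failure probability of the dispersion update for linear mixed model

Claude

*Autonomous unpublished manuscript*

## Abstract

The IDUL algorithm of Guan and Levy fits a linear mixed model by alternating two weighted regressions, without evaluating the likelihood. We ask for which kinship matrices it converges from every initial value, and how often it fails. We allow any sequence of normalized kinship matrices along which the information about heritability diverges. When the covariates do not absorb the leading principal component, IDUL is asymptotically exact at every heritability if and only if an explicit function of the spectrum tends to zero. Otherwise it can cycle forever, although the model is correct and the likelihood is unimodal. The limiting probability of the cycle through zero is at most $P(\chi_1^2>4)=4.55\%$, and the limiting probability that some initial value fails is at most $5.66\%$. Both bounds are attained. When leading principal components are covariates, IDUL and its safeguarded version IDUL† can both return zero heritability with probability tending to one. Changing one line of the algorithm removes both failures. We also compute the oscillation that stratification causes. For nearly unrelated samples, it dies out when stratification less than doubles the heritability estimate and grows when the inflation is larger.

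## 1 Introduction

An association study of multiomics phenotypes fits a linear mixed model (LMM) too many times for anyone to inspect the fits, so the optimizer must work without supervision. Guan and Levy (2024) proposed the iterative dispersion update, IDUL, for this purpose. On family data it reached the same answer from every initial value they tried. They gave no convergence guarantee for it, and introduced IDUL†, which halves a step until the likelihood rises. They argued that the likelihood is asymptotically unimodal and hence that IDUL† is asymptotically exact. In structured samples they saw the iterates oscillate, and recommended either a lazy update or principal components (PCs) as covariates.

IDUL is a form of Fisher scoring, which has long been used for variance components (Anderson, 1973; Harville, 1977). Osborne (1992) showed that scoring converges quickly near the optimum in large samples. Jiang et al. (2007) proved convergence with high probability for a related iteration on independent longitudinal clusters. Zhou et al. (2019) proved convergence to a stationary point for a monotone MM algorithm. The likelihood can have several maxima in finite samples (Gross et al., 2012; Henn and Hodges, 2014). These results do not say where an unguarded scoring iteration goes from a distant initial value when some kinship eigenvalues grow with the sample size. Population structure produces such eigenvalues (Patterson et al., 2006).

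Here we determine the large sample behavior of IDUL and its lazy version without assuming a bounded or convergent spectrum. We obtain a necessary and sufficient condition for asymptotic exactness and sharp universal bounds on the probability of failure. We also give a counterexample to the asymptotic exactness of IDUL†, and a repair that needs no likelihood evaluations.

## 2 Results

### 2.1 The model and the update

Let
$$\mathbf y\sim \mathrm{MVN}_n\big(\mathbf{Xb},\ \tau^{-1}(\mathbf I+\eta_0\mathbf G)\big),\tag{1}$$
where $\mathbf X$ has rank $c$ and the kinship matrix $\mathbf G$ has eigenvalues $d_1\ge\dots\ge d_n\ge0$. Let $\tilde d_1\ge\dots\ge\tilde d_{n-c}$ be the eigenvalues of $\mathbf G$ compressed to the orthogonal complement of the columns of $\mathbf X$. The true heritability is $p_0=\eta_0/(1+\eta_0)$. For a trial value $\eta\ge0$, put
$$h_j=\frac1{1+\eta d_j},\qquad m_k=\frac1n\sum_jh_j^k,\qquad V=m_2-m_1^2,\qquad q=1-m_1 .$$

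IDUL works in the eigenbasis of $\mathbf G$. It regresses the phenotype on the covariates with weights $h_j$, obtaining residuals $r_j$ and $\hat t=\frac1n\sum_jh_jr_j^2$. It then regresses $r_j^2$ on $d_j$ with weights $h_j^2$, obtaining an intercept $\hat\mu$ and a slope $\hat\gamma$. The next value is
$$T(\eta)=\max\{0,F(\eta)\},\qquad F(\eta)=\hat\gamma/\hat t+\alpha(1-\hat\mu/\hat t\,)\eta .\tag{2}$$
Here $\alpha=1$ gives IDUL and $\alpha=1/2$ gives the lazy update. The truncation at zero is that of the R code of Guan and Levy (2024), which applies it in both IDUL and IDUL†. The *orbit* of $s$ is the sequence $s,T(s),T(T(s)),\dots$.

We let $n\to\infty$ and use three assumptions.

- **A1.** The numbers $\eta_0>0$, $c\ge0$ and $\alpha\in(0,1]$ are fixed, and $\mathrm{tr}\,\mathbf G=n$.
- **A2.** $nV(\eta_0)\to\infty$.
- **A3.** $\tilde d_1\ge\kappa d_1$ for a fixed $\kappa\in(0,1]$.

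A2 says that the Fisher information for $\log\eta$, which is $nV/2$, diverges. A3 holds when the leading PC keeps an angle bounded away from zero with the span of the covariates. A1 and A2 are in force throughout, and Sections 2.3–2.5 also assume A3. We write w.h.p. for "with probability tending to one".

Initial values range over $[0,B]$, where $B$ is fixed but arbitrarily large. Some bound is needed: with an intercept and a centered kinship matrix of rank $n-1$, the likelihood is unbounded as $\eta\to\infty$. We denote the consistent root of the likelihood equation by $\hat\eta$. An algorithm is *asymptotically exact* if, for each $B$, w.h.p. all its orbits from $[0,B]$ converge to $\hat\eta$.

### 2.2 Large initial values are reset to zero

Away from zero, $F$ is asymptotically deterministic. Its behavior is governed by the unique solution $\eta^*>\eta_0$ of
$$\alpha(\eta^*-\eta_0)\,q(\eta^*)=\eta_0 .\tag{3}$$
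Fixed positive initial values below $\eta^*$ converge to $\hat\eta$. Values above $\eta^*$ overshoot and are sent to zero in one step (Lemma 3).

Resets are common. If $\alpha=1$ and most eigenvalues are close to one, (3) says that IDUL is reset whenever its initial heritability exceeds $\sqrt{p_0}$.

### 2.3 The cycle

At zero the regression of $r_j^2$ on $d_j$ is unweighted, so a single large eigenvalue can determine the slope. Then $F(0)$ remains random however large the sample is. If $F(0)>\eta^*$, the next step is another reset, and the algorithm repeats
$$0\to F(0)\to0\to F(0)\to\cdots .$$

For example, let $\alpha=1$ and $\sqrt n\ll d_1\ll n$, let the other eigenvalues tend uniformly to one, and take no covariates. Then $F(0)$ converges in law to $p_0\chi^2_1$, and the probability of the cycle tends to
$$P\Big(\chi_1^2>\frac1{\sqrt{p_0}\,(1-\sqrt{p_0})}\Big).\tag{4}$$
The likelihood is w.h.p. unimodal on $[0,B]$, so the failure belongs to the algorithm.

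### 2.4 Sharp bounds for all kinship matrices

The maximum of (4) is $P(\chi_1^2>4)$, reached at $p_0=1/4$. Our main result, Theorem 5, shows that no kinship matrix does worse. Put $\Lambda=(1+\alpha^{-1/2})^2$. Then
$$\limsup_n P(\text{the orbit of }0\text{ fails})\le P(\chi_1^2>\Lambda),\tag{5}$$
$$\limsup_n P(\text{some orbit from }[0,B]\text{ fails})\le1-\exp\Big(-\sum_{k\ge1}\frac{P(\chi_k^2>k\Lambda)}k\Big),\tag{6}$$
where an orbit fails if it does not converge to $\hat\eta$. Both bounds are attained. The second is attained by spectra with large eigenvalues on many different scales.

| Update | $\alpha$ | $\Lambda$ | Bound (5) | Bound (6) |
|---|---|---|---|---|
| IDUL | $1$ | $4$ | 4.55% | 5.66% |
| Lazy IDUL | $1/2$ | $3+2\sqrt2$ | 1.58% | 1.73% |

Table 1: Largest possible limiting probabilities of failure.

### 2.5 When IDUL is asymptotically exact

For any $\alpha\in(0,1]$, update (2) is asymptotically exact at every $\eta_0>0$ if and only if
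$$q(1)\,\frac{d_1^2}{\sum_j(d_j-1)^2}\to0\tag{7}$$
(Corollary 6). The factor $q(1)$ is bounded below whenever a positive fraction of the eigenvalues stays away from zero. In that case (7) asks that the leading PC carry a vanishing share of the variance of the spectrum.

The condition holds for pedigrees of bounded size, where $d_1$ is bounded. With $q(1)$ bounded below, it fails when $d_1$ is proportional to $n$, because the ratio in (7) is at least $d_1/n$. Laziness lowers the worst failure probability but leaves the class of safe matrices unchanged.

### 2.6 Principal components as covariates

A PC used as a covariate drops out of the residuals, but its eigenvalue remains in the determinant term of the likelihood. This can create a narrow local maximum at zero. A reset lands exactly on that maximum, and the likelihood check of IDUL† need not reject the step (Theorem 7).

For a concrete case, sample sibling pairs from two populations. Let $\mathbf v\in\{\pm1\}^n$ be the population label, and let $\mathbf G_0$ be the relationship matrix of the pairs, with eigenvalues $1/2$ and $3/2$. Take
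$$\mathbf G=0.1\,\mathbf{vv}^t+0.9\,\mathbf G_0,\qquad \mathbf X=(\mathbf 1,\mathbf v),\qquad p_0=0.2 .$$
Started at heritability $0.5$, both IDUL and IDUL† return zero w.h.p. The loss in log-likelihood is of order $n$.

### 2.7 A repair

Both failures begin with a jump to the boundary. Replace (2) by
$$T^\circ(\eta)=\max\{\eta/2,\ F(\eta)\}.\tag{8}$$
This is the familiar fraction-to-the-boundary rule (Nocedal and Wright, 2006), and here it suffices without a line search. For arbitrary covariates, (8) w.h.p. converges to $\hat\eta$ from all points of any fixed interval $[\epsilon,B]$ with $\epsilon>0$. Under A3 it is asymptotically exact (Theorem 8). It has the same cost per step and the same local rate as IDUL.

### 2.8 Oscillation under stratification

Under model (1), the slope of the IDUL map at $\hat\eta$ tends to zero, so there is no slowly decaying oscillation. Now add an unmodeled mean shift along a leading PC whose eigenvalue diverges. Theorem 9 gives the resulting slope for an arbitrary spectrum, and shows that for $\alpha=1$ it is asymptotically nonpositive.

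If all but a bounded number of eigenvalues tend uniformly to one, and $\hat p$ is the fitted heritability, the slope for $\alpha=1$ is
$$F'(\hat\eta)=-2\,\frac{\hat p-p_0}{\hat p}+o_P(1).\tag{9}$$
Its magnitude is twice the share of the estimate that is due to confounding. The optimum attracts nearby iterates if $\hat p<2p_0$ and repels them if $\hat p>2p_0$. For $p_0=0.3$ and $\hat p=0.5$, the slope is $-0.8$ for IDUL and $-0.35$ for the lazy update. This is consistent with the behavior that Guan and Levy (2024) describe.

## 3 Discussion

Unimodality of the likelihood and convergence of IDUL are separate properties. Under A3 the first holds w.h.p. on $[0,B]$, while the second requires (7). Conditions that prevent a few eigenvalues from dominating are also used to prove normality of the score (Zhang et al., 2024). Here such a condition is both necessary and sufficient for an algorithm to converge.

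Without A3, unimodality can itself fail. In Theorem 7 a local minimum lies between zero and $\hat\eta$, so the conclusion of Theorem 3 of Guan and Levy (2024) needs further hypotheses. Their argument requires an error term to be small relative to $V$ at every stationary point. At this minimum both $\eta$ and $V$ tend to zero.

Our results are asymptotic, assume Gaussian phenotypes, and keep $\eta_0$ and $c$ fixed. They concern the algorithms as given in the published R code. We have not examined the compiled package or run simulations, and the numbers above are evaluations of formulas. The repair (8) does not cure the local instability in (9), which calls for a shorter step or a model that includes the confounder.

## 4 Methods

### 4.1 The update in independent coordinates

Let $f$ be the profile log-likelihood. The update does not depend on the scale of $\mathbf y$, so we set $\tau=1$. Define
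$$g_j=\frac{d_j}{1+\eta d_j},\qquad \tilde g_i=\frac{\tilde d_i}{1+\eta\tilde d_i},\qquad \bar g=\frac1n\sum_jg_j,\qquad x_i=\tilde g_i-\bar g,\qquad S=\sum_j(g_j-\bar g)^2,$$
$$a=\eta_0-\eta,\qquad t=1+a\bar g,\qquad \omega=1-(1-\alpha)q .$$
All are functions of $\eta$. Note that $q=\eta\bar g$, $\eta^2S=nV$ and $\alpha\le\omega\le1$.

**Proposition 1.** *There are independent standard normal variables $z_1,\dots,z_{n-c}$, not depending on $\eta$, such that*
$$F=\eta+\frac{2\omega f'}S=\eta+\omega\,\frac{aR+tL/S}{\hat t},\qquad \hat t=\frac1n\sum_i(1+a\tilde g_i)z_i^2,\tag{10}$$
*where $R=S^{-1}\sum_ix_i^2z_i^2$ and $L=\sum_ix_iz_i^2$. The function $\hat t$ is nonincreasing.*

All proofs are in the Appendices.

### 4.2 Uniform estimates and the basin of attraction

Define the deterministic map
$$\phi(\eta)=\eta+\frac{\omega a}t=\frac{\eta_0-\alpha(\eta-\eta_0)q}{t}.\tag{11}$$
Since $q$ is increasing and lies in $(0,1)$ for $\eta>0$, the only zero of $\phi$ is $\eta^*$, and $\eta^*>\eta_0+\eta_0/\alpha$. From now on we fix $0<\epsilon,\delta<\eta_0/2$ and $B>\eta_0+\eta_0/\alpha$. Extend $(z_i)$ to an infinite independent sequence, and put $M=\sup_{k\ge1}\frac1k\sum_{i\le k}z_i^2$.

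**Lemma 2.**

*(a) $\sup_{[0,B]}|L|/S=o_P(1)$.*

*(b) On $[\epsilon,B]$, the functions $R-1$, $L/S$, $\hat t-t$, $F-\phi$ and their first derivatives are uniformly $O_P(S(\eta_0)^{-1/2})$.*

*(c) $\sup_{[0,B]}R\le M+o_P(1)$. If $d_1^2/S(0)\to0$, then $\sup_{[0,B]}R\le1+o_P(1)$.*

*(d) Assume A3. For each $\beta>0$ there is a compact set $\mathcal K\subset(0,\infty)$ such that, for large $n$, with probability at least $1-\beta$, we have $F(\eta)-\eta\in\mathcal K$ for all $\eta\in[0,\eta_0/2]$.*

**Lemma 3.** *The following hold w.h.p.*

*(a) On $[\epsilon,B]$, $f'$ has a single zero $\hat\eta$, where it changes from positive to negative. Moreover $\hat\eta-\eta_0=O_P(S(\eta_0)^{-1/2})$.*

*(b) $F\le\eta_0/\alpha+\eta_0/2$ on $[\epsilon,B]$, and $F<0$ on $[\eta^*+\delta,B]$.*

*(c) All orbits of $T$ from $[\epsilon,\min(B,\eta^*-\delta)]$, and all orbits of $T^\circ$ from $[\epsilon,B]$, converge to $\hat\eta$.*

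The universal constant comes from the following deterministic inequality.

**Lemma 4.** *For every spectrum with mean one, $\eta^*\,t(\epsilon)\ge\Lambda\eta_0/(1+\epsilon)$.*

### 4.3 The probability of failure

Let $C_n=\{F(0)>\eta^*\}$. Let $E_n$ be the event that some orbit of $T$ from $[0,B]$ does not converge to $\hat\eta$.

**Theorem 5.** *Assume A1–A3.*

*(a) W.h.p. $f$ increases on $[0,\hat\eta]$ and decreases on $[\hat\eta,B]$.*

*(b) W.h.p. the following alternative holds. If $C_n$ does not occur, all orbits from $\{0\}\cup[\eta^*+\delta,B]$ converge to $\hat\eta$. If $C_n$ occurs, they all enter the two-cycle $\{0,F(0)\}$.*

*(c) $\limsup P(C_n)\le P(\chi_1^2>\Lambda)$.*

*(d) $\limsup P(E_n)\le1-\exp\big(-\sum_{k\ge1}k^{-1}P(\chi_k^2>k\Lambda)\big)$.*

*(e) Each bound in (c) and (d) is the limit along some sequence of kinship matrices, with $c=0$ and $\eta_0=\sqrt\alpha/(1+\sqrt\alpha+\alpha)$.*

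The proof uses two known results.

1. If $w_i\ge0$, $\sum_iw_i\le1$ and $\lambda\ge1.54$, then $P(\sum_iw_iz_i^2>\lambda)\le P(\chi_1^2>\lambda)$ (Székely and Bakirov, 2003).
2. A random walk $(W_k)$ with independent, identically distributed steps satisfies Sparre Andersen's formula (Feller, 1971, Section XII.7):
$$P(W_k\le0\text{ for all }k\ge1)=\exp\Big(-\sum_{k\ge1}k^{-1}P(W_k>0)\Big).$$

**Corollary 6.** *Assume A1–A3. Then $P(E_n)\to0$ for every $\eta_0>0$ and every $B$ if and only if (7) holds.*

### 4.4 The maximum at zero and the repaired update

**Theorem 7.** *Let $\alpha=1$. Suppose that $\tilde d_1$ is bounded and that the empirical distribution of the $\tilde d_i$ converges to a law $\nu$ with mean $1-\Delta<1$ and variance $\sigma^2>0$. Fix an initial value $s>0$. For every sufficiently small fixed $\eta_0>0$, w.h.p.*
$$f'(0)<0,\qquad F(s)<0,\qquad f(0)>f(s).$$
*Hence IDUL and IDUL† both move to zero and stop, although $(f(\eta_0)-f(0))/n$ has a positive limit in probability.*

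**Theorem 8.** *Under A1 and A2, w.h.p. all orbits of $T^\circ$ from $[\epsilon,B]$ converge to $\hat\eta$. After a number of steps bounded independently of $n$, each step multiplies the error by at most $1-\alpha/4$ in absolute value. For $\alpha=1$, $F'(\hat\eta)=O_P((nV(\eta_0))^{-1/2})$. If A3 also holds, w.h.p. all orbits of $T^\circ$ from $[0,B]$ converge to $\hat\eta$.*

### 4.5 From MLE to REML

The REML update of Guan and Levy replaces $f'$ in (10) by the restricted score, which satisfies
$$2f'_{re}=(1-c/n)\,2f'-\sum_ix_i .$$
By the estimates in Appendix 5.2, this changes $F$ by $o_P(1)$ uniformly on $[0,B]$. On $[\epsilon,B]$ it changes $F$ and $F'$ by $O_P(1/S(\eta_0))$. The proofs of Theorem 5, Corollary 6 and Theorem 8 are unaffected by errors of this size, so these results also hold for REML. Theorem 7 concerns maximum likelihood only.

### 4.6 A mean shift along the leading component

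**Theorem 9.** *Assume A1, A2 and $\tilde d_1\to\infty$. Shift the mean of $\mathbf y$ along the eigenvector of $\tilde d_1$, so that $z_1$ becomes $z_1+\xi$ with $\xi^2=O(nV(\eta_0))$. W.h.p. $f$ has at most one stationary point in $[\epsilon,B]$. At such a point, $\eta\ge\eta_0-o_P(1)$ and*
$$F'(\eta)=1-\omega(1+\rho)+o_P(1),\qquad \rho=\frac{2(\eta-\eta_0)(m_1m_3-m_2^2)}{V\,[\eta_0m_1+(\eta-\eta_0)m_2]}\ge-o_P(1).\tag{12}$$
*If all but a bounded number of the $d_j$ tend uniformly to one, then $\rho=2(1-p_0/p)+o(1)$, where $p=\eta/(1+\eta)$. In that case every $p\in(p_0,1)$ is the limiting stationary heritability for a suitable choice of $\xi$ and $B$.*

## 5 Appendices

### 5.1 Proof of Proposition 1

*Proof.* The first equality in (10) is due to Guan and Levy (2024, Lemma 2 and its proof). We give a short derivation that includes $\eta=0$.

Up to a constant, $2f=-\sum_j\log(1+\eta d_j)-n\log\hat t$. Put $u_j=h_jr_j^2$. Differentiating the minimized weighted sum of squares gives $2f'=\sum_j(g_j-\bar g)u_j/\hat t$.

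The second regression is the ordinary least squares fit of $u_j$ by $\mu h_j+\gamma g_j=\mu+(\gamma-\eta\mu)g_j$. Its slope is $\hat\gamma-\eta\hat\mu=2\hat tf'/S$, and its intercept is $\hat\mu=\hat t(1-2\bar gf'/S)$. Substitution in (2) gives $F=\eta+2\omega f'/S$.

Let $\mathbf A$ have orthonormal columns spanning the orthogonal complement of $\mathbf X$, with $\mathbf A^t\mathbf{GA}=\mathrm{diag}(\tilde d_i)$. The generalized residual sum of squares is
$$n\hat t=\mathbf y^t\mathbf A\,[\mathbf A^t(\mathbf I+\eta\mathbf G)\mathbf A]^{-1}\mathbf A^t\mathbf y=\sum_i\frac{1+\eta_0\tilde d_i}{1+\eta\tilde d_i}z_i^2,$$
where $z_i=(\mathbf A^t\mathbf y)_i/(1+\eta_0\tilde d_i)^{1/2}$. This is the stated formula for $\hat t$, and it is nonincreasing in $\eta$. Differentiating it gives $2\hat tf'=\sum_ix_i(1+a\tilde g_i)z_i^2$. The identity $1+a\tilde g_i=t+ax_i$ completes the proof. □

### 5.2 Proof of Lemma 2

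*Proof.* Jensen's inequality gives $\bar g\le1/(1+\eta)$, so $(1+B)^{-1}\le t\le1+\eta_0$ on $[0,B]$. Since $g_j'=-g_j^2$,
$$S=\frac1{2n}\sum_{i,j}(g_i-g_j)^2,\qquad S'=-\frac1n\sum_{i,j}(g_i-g_j)^2(g_i+g_j).\tag{13}$$
Thus $-4S/\eta\le S'\le0$. It follows that $S$ is comparable to $S_0=S(\eta_0)$ on $[\epsilon,B]$, that $\inf_{[0,B]}S\to\infty$, and that A2 does not depend on $\eta_0$.

Cauchy interlacing gives $d_i\ge\tilde d_i\ge d_{i+c}$. For nondecreasing $\psi$ and real $u$, this implies
$$\sum_i(\psi(\tilde d_i)-u)^2\le\sum_j(\psi(d_j)-u)^2.\tag{14}$$
Indeed, compare $\tilde d_i$ with $d_i$ if $\psi(\tilde d_i)\ge u$, and with $d_{i+c}$ otherwise. No index is used twice.

In the reverse direction, compare $d_j$ with $\tilde d_{j-c}$ if $g_j\ge\bar g$, and with $\tilde d_j$ otherwise. At most $c$ terms at each end are left unmatched. Also, $\sum_ix_i$ lies between the sum of the first $n-c$ and the sum of the last $n-c$ of the numbers $g_j-\bar g$, whose total is zero. Writing $\tilde S=\sum_ix_i^2$, we obtain
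$$\tilde S\le S\le\tilde S+cg_1^2+c,\qquad \Big|\sum_ix_i\Big|\le c\sqrt S .\tag{15}$$

(a) By (15) it suffices to treat $L_0=\sum_ix_i(z_i^2-1)$, for which $E|L_0|\le\sqrt{2S}$. For large $n$ we have $g_1\le1+\sqrt S\le2\sqrt S$. Then (13) and (14) give
$$\sum_i(x_i')^2\le\frac1{2n}\sum_{i,j}(g_i^2-g_j^2)^2\le g_1|S'|\le2\sqrt S\,|S'|.$$
Put $J=|S'|S^{-3/2}$, so that $\int_0^BJ\le2S(B)^{-1/2}$. Integrating the derivative of $L_0/S$ from $B$ gives
$$E\sup_{[0,B]}\frac{|L_0|}S\le\sqrt{\frac2{S(B)}}+\int_0^B\big(2\sqrt J+\sqrt2\,J\big)\,d\eta .$$
By Cauchy–Schwarz the right side is $O(S(B)^{-1/4})$.

(b) On $[\epsilon,B]$ all $g_j$ and $\tilde g_i$ are at most $1/\epsilon$. For $k=0,1,2$,
$$x_i^{(k)}=(-1)^kk!\,\Big(\tilde g_i^{\,k+1}-\frac1n\sum_jg_j^{k+1}\Big).$$
These numbers are bounded. Their sum of squares is $O(S_0)$, by (14) and because powers are Lipschitz on $[0,1/\epsilon]$. Therefore $L$, $SR$ and their first two derivatives have variances $O(S_0)$.

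Interlacing gives $0\le\sum_jg_j^k-\sum_i\tilde g_i^k\le c\epsilon^{-k}$ for every $k\ge0$. Hence $L$, $SR-S$ and their first two derivatives have means $O(1)$.

Apply $\sup|u|\le|u(B)|+\int_\epsilon^B|u'|$ to $L$, to $SR-S$ and to their derivatives. All four are uniformly $O_P(S_0^{1/2})$. Finally, $\hat t=t\cdot\frac1n\sum_iz_i^2+aL/n$ and $S_0=O(n)$. Part (b) now follows from (10).

(c) Let $M_-=\inf_k\frac1k\sum_{i\le k}z_i^2$. For $\beta>0$, let
$$D_\beta=\sup_k\Big(\Big|\sum_{i\le k}(z_i^2-1)\Big|-\beta k\Big)_+ .$$
By the strong law, almost surely $0<M_-\le1\le M<\infty$ and $D_\beta<\infty$. For any finite sequence $w_1\ge w_2\ge\dots\ge0$, summation by parts gives
$$M_-\sum w_i\le\sum w_iz_i^2\le M\sum w_i,\qquad \Big|\sum w_i(z_i^2-1)\Big|\le\beta\sum w_i+D_\beta w_1.\tag{16}$$

For every $\eta$, the $x_i$ are nonincreasing in $i$ and lie in $[-1,g_1]$. Apply the first part of (16) to the squares of the positive $x_i$. Apply the second part to the squares of the negative $x_i$, reading the indices backwards from $n-c$. The constant for the reversed sequence is stochastically bounded by $D_\beta$ and does not depend on $\eta$. Since $\beta$ is arbitrary and $\inf S\to\infty$,
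$$M_-\tilde S/S-o_P(1)\le R\le M+o_P(1)\quad\text{uniformly on }[0,B].\tag{17}$$

For the second claim, note that $g_i-g_j=(d_i-d_j)h_ih_j$. We also have $h_i\ge h_1$, $\sum_i(d_i-d_j)^2\ge S(0)$ and $m_2\ge(1+B)^{-2}$. So (13) gives $S\ge h_1^2S(0)/(2(1+B)^2)$, that is,
$$g_1^2/S\le2(1+B)^2d_1^2/S(0).$$
If the right side tends to zero, apply the second part of (16) to the positive $x_i$ as well. This gives $\sup R\le1+o_P(1)$.

(d) A3 implies $\kappa g_1\le\tilde g_1\le1+\tilde S^{1/2}$. By (15), $\tilde S/S$ is then bounded below on $[0,B]$ for large $n$. On $[0,\eta_0/2]$ we have $\eta_0/2\le a\le\eta_0$ and $\hat t(\eta_0)\le\hat t\le\hat t(0)$. Here $\hat t(\eta_0)\to1$ in probability and $E\hat t(0)\le1+\eta_0$. Insert these bounds, part (a) and (17) into (10). □

### 5.3 Proof of Lemma 3

*Proof.* All constants below are independent of $n$. For $\eta\le\eta_0$, (11) gives $t\phi\ge\eta_0$. Since $q$ is increasing, (3) shows that $t\phi$ is at least $\eta_0(\eta^*-\eta)/(\eta^*-\eta_0)$ on $[\eta_0,\eta^*]$, and at most this quantity beyond $\eta^*$. So there is $\epsilon_1\in(0,\epsilon)$ with
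$$\phi\ge2\epsilon_1\ \text{ on }[0,\min(B,\eta^*-\delta)],\qquad \phi\le-2\epsilon_1\ \text{ on }[\eta^*+\delta,B].$$

Next,
$$\phi-\eta_0=(\eta-\eta_0)(\eta_0-\alpha\eta)\bar g/t,\qquad \phi-\eta=\omega(\eta_0-\eta)/t .$$
Thus $\phi\le\eta_0$ on $[0,\eta_0]$, and $\phi\le\eta_0/\alpha$ everywhere. Also $\phi(\eta_0)=\eta_0$ and $\phi'(\eta_0)=1-\omega(\eta_0)\in[0,1-\alpha]$.

The second derivative of $\phi$ is uniformly bounded near $\eta_0$. We may therefore choose $0<\ell\le\eta_0/3$ so that $|\phi'|\le1-\alpha/2$ on $I=[\eta_0-\ell,\eta_0+\ell]$. Outside $I$ we have $|\phi-\eta|\ge2\ell_1$, where $\ell_1=\alpha\ell/(2+2\eta_0)$.

By Lemma 2(b) on $[\epsilon_1,B]$, the following hold w.h.p.

- $|F-\phi|\le\epsilon_1$ on $[\epsilon_1,B]$.
- $F$ maps $I$ into itself, with $|F'|\le1-\alpha/4$ there.
- $\eta+\ell_1\le F(\eta)\le\eta_0+\ell$ on $[\epsilon_1,\eta_0-\ell]$.
- $F(\eta)\le\eta-\ell_1$ on $[\eta_0+\ell,B]$.

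Since $F-\eta$ has the sign of $f'$, these give (a) and (b). The rate in (a) follows from $|\hat\eta-\eta_0|\le4|F(\eta_0)-\eta_0|/\alpha$.

Consider an orbit in (c). While it is above $I$, it falls by at least $\ell_1$ per step and lands at or above $\epsilon_1$. While it is below $I$, it rises by at least $\ell_1$ per step and cannot jump over $I$. So it enters $I$ in a bounded number of steps. On $I$ we have $T=T^\circ=F$, because $\ell\le\eta_0/3$, and $F$ is a contraction there. □

### 5.4 Proof of Lemma 4

*Proof.* For $u<v$, the quantity $g_j(v)=g_j(u)/(1+(v-u)g_j(u))$ is a concave function of $g_j(u)$. By Jensen's inequality, $1/\bar g(\eta)-\eta$ is therefore nondecreasing. Its value at zero is $1$.

Write $q_*=q(\eta^*)$. The value at $\eta^*$ is $K=\eta^*(1-q_*)/q_*$, so $K\ge1$ and $\bar g(\epsilon)\ge1/(K+\epsilon)$. Hence
$$t(\epsilon)\ge\frac{K+\eta_0}{K+\epsilon}\ge\frac{1+\eta_0/K}{1+\epsilon}.$$
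By (3), $\eta^*=\eta_0(1+1/(\alpha q_*))$. Therefore
$$\eta^*\Big(1+\frac{\eta_0}K\Big)=\eta_0\Big(\frac1{\alpha q_*}+\frac1{1-q_*}\Big)\ge\eta_0(1+\alpha^{-1/2})^2,$$
where the last step is Cauchy–Schwarz. □

### 5.5 Proof of Theorem 5

*Proof.* Part (a) follows from Lemmas 2(d) and 3(a).

We record two consequences of the lemmas. Outside an event of arbitrarily small probability, $F$ maps $[0,\epsilon]$ into a fixed compact subset of $(0,\infty)$. Applying Lemma 3 on an interval containing that set shows that w.h.p., simultaneously for all $\eta\in[0,\epsilon]$,
$$\begin{aligned}F(\eta)\le\eta^*-\delta&\ \Longrightarrow\ \text{the orbit of }\eta\text{ converges to }\hat\eta,\\ F(\eta)\ge\eta^*+\delta&\ \Longrightarrow\ T(T(\eta))=0.\end{aligned}\tag{18}$$
Also, by Lemma 3(b), $T$ maps $[\epsilon,B]$ into $[0,\min(B,\eta^*-\delta)]$. Together with Lemma 3(c) and (18), this gives
$$P(E_n)\le P\Big(\sup_{[0,\epsilon]}F>\eta^*-\delta\Big)+o(1).\tag{19}$$

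(b) By Lemma 3(b), $T$ vanishes on $[\eta^*+\delta,B]$. Since (18) holds for every small $\delta$, it remains to prove
$$\lim_{\delta\downarrow0}\limsup_nP(|F(0)-\eta^*|\le\delta)=0.\tag{20}$$
We may pass to subsequences. If $\eta^*\to\infty$, then (20) follows from the tightness of $F(0)$. If $\eta^*$ is bounded, (10) and Lemma 2(a) give
$$\hat t(0)(F(0)-\eta^*)=W+o_P(1),\qquad W=\sum_iw_iz_i^2,\qquad w_i=\frac{\eta_0(\tilde d_i-1)^2}{S(0)}-\frac{\eta^*(1+\eta_0\tilde d_i)}n .\tag{21}$$
Here $\sum|w_i|$ is bounded, and $EW\le\eta_0-\eta^*(1-c/n)\le-\eta_0+o(1)$.

If $\max|w_i|\to0$, then $\mathrm{Var}\,W\to0$, so $W\le-\eta_0/2$ w.h.p. Otherwise, along a further subsequence, some $|w_i|$ is bounded below. Conditioning on the other coordinates then gives $P(|W|\le u)=O(\sqrt u)$ uniformly in $n$. Since $\hat t(0)$ is tight, (20) follows in both cases.

(c) For $\eta\le\epsilon$ we have $\hat t(\eta)\ge\hat t(\epsilon)=t(\epsilon)+o_P(1)$. So (10) and Lemmas 2 and 4 give
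$$\frac{F(\eta)}{\eta^*}\le\frac\epsilon{\eta_0}+\frac{(1+\epsilon)R(\eta)}\Lambda+o_P(1)\quad\text{uniformly on }[0,\epsilon].$$
Fix $\lambda\in(2,\Lambda)$. If $\epsilon$ and $\delta$ are small enough, then w.h.p. every $\eta\le\epsilon$ with $R(\eta)\le\lambda$ satisfies $F(\eta)\le\eta^*-\delta$. With (19), this yields
$$P(C_n)\le P(R(0)>\lambda)+o(1),\qquad P(E_n)\le P\Big(\sup_{[0,\epsilon]}R>\lambda\Big)+o(1).\tag{22}$$
By (15), the weights in $R(0)$ sum to at most one. The Székely–Bakirov inequality gives $P(R(0)>\lambda)\le P(\chi_1^2>\lambda)$. Let $\lambda\uparrow\Lambda$.

(d) Lemma 2(c) and (22) give $\limsup P(E_n)\le P(M\ge\Lambda)$. The averages defining $M$ tend to one, so a supremum larger than one is attained. Each average has a continuous law, so $P(M=\Lambda)=0$. Sparre Andersen's formula for the walk with steps $z_i^2-\Lambda$ shows that $P(M>\Lambda)$ equals the stated bound.

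(e) Fix $k$ and exponents $1>\beta_1>\dots>\beta_k>\beta_{k+1}=1/2$. Take $d_j=n^{\beta_j}$ for $j\le k$. Space the other eigenvalues equally over an interval of length $n^{-1/4}$, centered so that the trace is $n$. These eigenvalues tend uniformly to one, and $S(\eta_0)$ has order $\sqrt n$. Thus A1–A3 hold with $c=0$.

For fixed $\eta$ we have $q(\eta)\to\eta/(1+\eta)$. For any deterministic sequence $s_n\ge0$ tending to zero, $\hat t(s_n)\to1+\eta_0$ in probability, and hence
$$F(s_n)=p_0R(s_n)+o_P(1).$$
For the stated $\eta_0$, (3) gives $\eta^*\to\alpha^{-1/2}=p_0\Lambda$.

Take first $s_n=0$. The term $d_1^2$ dominates $S(0)$, so $R(0)=z_1^2+o_P(1)$ and the bound in (c) is attained. For $\alpha=1$ and general $\eta_0$, the same calculation gives $\eta^*\to\sqrt{p_0}/(1-\sqrt{p_0})$. With $k=1$ it uses only $\sqrt n\ll d_1\ll n$, which proves (4).

Now take $j\le k$ and $s_n=n^{-\beta}$ with $\beta_{j+1}<\beta<\beta_j$. Then $x_i\sim n^\beta$ for $i\le j$, while $\sum_{i>j}x_i^2=o(n^{2\beta})$. Therefore
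$$R(s_n)=\frac1j\sum_{i\le j}z_i^2+o_P(1).$$
If this average exceeds $\Lambda$, then $T(T(s_n))=0$ by (18), apart from an event of vanishing probability. The map $T\circ T$ is continuous and nonnegative, so it then has a fixed point in $[0,s_n)$. The orbit of that point does not converge to $\hat\eta$. Hence
$$\liminf_nP(E_n)\ge P\Big(\max_{j\le k}\frac1j\sum_{i\le j}z_i^2>\Lambda\Big).$$
The right side increases to $P(M>\Lambda)$ as $k\to\infty$. Letting $k$ grow sufficiently slowly with $n$ preserves A2 and attains the bound in (d). □

### 5.6 Proof of Corollary 6

*Proof.* Suppose (7) holds. Passing to subsequences, we may assume that one of its two factors tends to zero. If $d_1^2/S(0)\to0$, then $P(E_n)\to0$ by (22) and Lemma 2(c). If $q(1)\to0$, then $q(\eta)\le\max(1,\eta)\,q(1)\to0$ for each $\eta$, so $\eta^*\to\infty$. Then $P(E_n)\to0$ by (19) and Lemma 2(d).

Suppose (7) fails. Both factors are bounded above, since $q\le1$ and $d_1\le1+S(0)^{1/2}$. So along a subsequence both are at least some $\beta\in(0,1)$, and in particular $d_1\to\infty$.

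Put $u=\kappa^2\beta/2$. Concavity of $q$ gives $q(u)\ge\beta u$. Choose $\eta_0$ so small that $\alpha(u-\eta_0)\beta u>\eta_0$. Then $\eta^*<u$ by (3). Since $\kappa d_1\le\tilde d_1\le n$, the first coefficient in (21) satisfies
$$w_1\ge\eta_0(\kappa^2\beta-u)-o(1)=\eta_0u-o(1).$$
The remainder $W-w_1z_1^2$ is tight and independent of $z_1$, so $P(W>1)$ is bounded away from zero along the subsequence. The same then holds for $P(C_n)$ by (21), and for $P(E_n)$ by Theorem 5(b). □

### 5.7 Proof of Theorem 7

*Proof.* By interlacing, at most $c$ of the $d_j$ are unbounded, each is at most $n$, and their empirical distribution also converges to $\nu$. Since $\sigma^2>0$, A2 holds. Write $\langle\cdot\rangle$ for expectation over $d\sim\nu$. Proposition 1, the law of large numbers and Lemma 2(b) give the following limits in probability:
$$\frac{2f'(0)}n\to\frac{\langle(d-1)(1+\eta_0d)\rangle}{\langle1+\eta_0d\rangle}=\frac{\eta_0\sigma^2}{1+\eta_0(1-\Delta)}-\Delta,$$
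$$t(s)F(s)\to\eta_0-(s-\eta_0)\Big\langle\frac{sd}{1+sd}\Big\rangle,$$
$$\frac{2(f(0)-f(s))}n\to\langle\log(1+sd)\rangle+\log\Big\langle\frac{1+\eta_0d}{1+sd}\Big\rangle-\log\langle1+\eta_0d\rangle .$$
At $\eta_0=0$ the first two limits are negative, and the third is positive by strict Jensen. By continuity these signs persist for small $\eta_0>0$.

So the first proposed step is to zero, and IDUL† accepts it. The next proposal is again zero, and both algorithms stop. With $\eta_0$ in place of $s$, the third limit is $\langle\log(1+\eta_0d)\rangle-\log\langle1+\eta_0d\rangle<0$, which proves the last claim.

In the example of Section 2.6, $\nu$ is uniform on $\{0.45,1.35\}$, $\eta_0=1/4$ and $s=1$. The three limits are approximately $-0.059$, $-0.082$ and $0.007$. □

### 5.8 Proof of Theorem 8

*Proof.* The first two statements were established in the proof of Lemma 3. For $\alpha=1$ we have $\phi'(\eta_0)=0$, so the bound on $F'(\hat\eta)$ follows from Lemmas 2(b) and 3(a).

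Under A3, Lemma 2(d) shows that, outside an event of arbitrarily small probability, $T^\circ$ maps $[0,\epsilon]$ into a fixed compact subset of $(0,\infty)$. Lemma 3(c) applies on an interval containing that set. □

### 5.9 Proof of Theorem 9

*Proof.* The shift adds $\zeta=\xi^2+2\xi z_1=\xi^2+o_P(S(\eta_0))$ to $z_1^2$. In (10), this adds $\zeta x_1(1+a\tilde g_1)/S$ to the numerator $aR+tL/S$, and $\zeta(1+a\tilde g_1)/n$ to $\hat t$.

Since $\tilde d_1\to\infty$, we have $x_1=m_1/\eta+o(1)$ and $1+a\tilde g_1=\eta_0/\eta+o(1)$ in $C^1[\epsilon,B]$. Put $\theta=\eta_0\xi^2/n$ and $u=\eta-\eta_0$. Then $\theta/V$ is bounded, and Lemma 2(b) gives
$$F=\eta+\omega\,\frac{\theta m_1/V-u}{t+\theta/\eta}+o_P(1)\quad\text{in }C^1[\epsilon,B].\tag{23}$$

Uniformly over stationary points, it follows that $u=\theta m_1/V+o_P(1)\ge-o_P(1)$. Since $\eta t=\eta_0+um_1$, the denominator at such a point satisfies
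$$\eta\,(t+\theta/\eta)=\eta_0+um_2/m_1+o_P(1).$$
From $\eta h_j'=h_j^2-h_j$ we get $\eta m_1'=m_2-m_1$ and $\eta V'=2(m_3-m_1m_2)-2V$. At a stationary point, therefore,
$$\begin{aligned}\eta\,\Big(\frac{\theta m_1}V-u\Big)'&=u\Big(\frac{m_2}{m_1}+1-\frac{2(m_3-m_1m_2)}V\Big)-\eta+o_P(1)\\&=-\Big(\eta_0+\frac{um_2}{m_1}\Big)-\frac{2u(m_1m_3-m_2^2)}{m_1V}+o_P(1).\end{aligned}$$
Dividing these two expressions gives the formula for $F'$ in (12).

Next,
$$m_1m_3-m_2^2=\frac1{2n^2}\sum_{i,j}h_ih_j(h_i-h_j)^2,\qquad V=\frac1{2n^2}\sum_{i,j}(h_i-h_j)^2.\tag{24}$$
So the first quantity lies in $[0,V]$. Also $\eta_0m_1+um_2\ge\eta m_2$ is bounded below. Hence $\rho\ge-o_P(1)$, and w.h.p. $F'<1$ at every stationary point. By (10) each is then a strict local maximum of $f$, so there is at most one.

Finally, suppose that all but a bounded number of eigenvalues tend uniformly to one. The exceptional eigenvalues contribute $O(1/n)=o(V)$ to (24). Thus, uniformly on $[\epsilon,B]$,
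$$\frac{m_1m_3-m_2^2}V\to(1+\eta)^{-2},\qquad m_k\to(1+\eta)^{-k},$$
and so
$$\rho\to\frac{2(\eta-\eta_0)}{\eta(1+\eta_0)}=2\Big(1-\frac{p_0}p\Big).$$
In this case $S(\eta)\sim N(1+\eta)^{-4}$, where $N=(1+\eta_0)^4S(\eta_0)$. If $\xi^2/N\to\theta_0$, the limit of the numerator in (23) has the sign of $p_0\theta_0-p^2(p-p_0)$. A suitable $\theta_0$ places this sign change at any prescribed $p\in(p_0,1)$. □
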